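# SGD checkpoints expose hidden features: an implicit curriculum for smooth teachers of any depth and width

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation supervises a student with intermediate checkpoints of its teacher. On sparse parity it is known to help because those checkpoints correlate with the relevant coordinates. We prove that online SGD produces such correlations on every binary classification task.

Our teacher consists of an arbitrary, slowly moving encoder with bounded outputs, followed by a fully connected head of any depth and width. The head has bounded weights and an analytic sigmoidal activation with a polynomial tail. It is trained on the logistic loss with batch size one and a small constant step size $\eta$. We show that if a bounded probe can read a feature from the teacher's hidden layers, then most of the next checkpoints correlate with that feature in their *outputs*. This holds for logits and at every positive temperature.

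The correlation is at least $c\eta^N$, where the non-explicit constants $c,N$ do not depend on the input dimension, the widths or the data distribution. No genericity or conditioning of the weights is assumed. As an application, for fixed $d$ and $\eta$, one intermediate checkpoint of such a teacher with small loss lets a student learn any $d$-junta on $n$ uniform bits from $O(\log n)$ sampled labels.

## 1. Introduction

A student often learns more from a teacher's training run than from the teacher it ends with (Anil et al., 2018; Harutyunyan et al., 2023). *Progressive distillation improves feature learning via implicit curriculum*, later expanded by Panigrahi et al. (2025), explained this on sparse parity. While the teacher learns the task, its output correlates with the individual coordinates of the support. These correlations are easy for a student to detect, and they fade as the teacher converges.

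That analysis treats one task and a two-layer teacher trained in two stages with large batches. The accompanying experiments use batch size one, and the expanded version finds similar curricula in deep models and on language data. Three questions are therefore open:

- Does an implicit curriculum exist for general tasks and deep teachers?
- Does ordinary online SGD produce it?
- How many checkpoints are needed, and how carefully must they be chosen?

Depth is a real obstacle. The upper layers can compute the label from the hidden features while cancelling every simpler statistic of them. We also cannot expect to solve the training dynamics on an arbitrary task, so we cannot rule out that training arrives at such a state.

Our main result (Theorem 4.1) shows that SGD cannot remain in such a state. It applies to a head with a smooth sigmoidal activation and bounded weights, above a slowly moving encoder. From **every** such parameter value, the randomness of the next few examples writes every probe-readable feature into the output. The strength of this signal is uniform over widths, dimensions and data distributions. A single random checkpoint exposes all readable members of an orthonormal family at once (Corollary 4.2).

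For juntas, this gives a student that needs one intermediate checkpoint and $O(\log n)$ labels, provided the teacher has reached small loss with a bounded head (Theorem 3.1). The earlier bound, for parity alone, is quadratic in $n$. We do not prove that a teacher finds the features in the first place. We prove that it passes on the ones it has found.

**Related works.** Closest to this paper are Panigrahi et al. (2025) and Gupta and Karmalkar (2025). The latter extract a curriculum from random projections of the teacher's hidden layers, and analyze two-layer networks on parity. Boix-Adserà (2024) also distills with access to internal representations. Our student sees only sampled labels. Probes go back to Alain and Bengio (2016). Other routes to efficient parity and junta learning change how inputs are sampled (Abbe et al., 2023; Cornacchia et al., 2026), whereas ours remain i.i.d.

The proof borrows the classical link between noise and controllability (Hörmander, 1967; Stroock and Varadhan, 1972). Marcotte et al. (2023) study the Lie algebra generated by per-example gradients, Shumailov et al. (2021) steer SGD empirically by reordering data, and Yaida (2019) derives identities for stationary SGD fluctuations. What we need in addition is a quantitative steering statement that holds at every bounded parameter value, uniformly in width and data. Our last step uses the decoupling method of Costello et al. (2006).

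## 2. Setup

Examples $z=(x,y)$, with $y\in\{\pm1\}$, are drawn i.i.d. from an arbitrary distribution. We write $\operatorname{avg}$ for an average over the units of a layer. For $v\in\mathbb R^m$ put $\tilde v=(v,1)$. On $\mathbb R^{m+1}$ we use the inner product
$$\langle (w,b),(v,c)\rangle=\operatorname{avg}_q w_qv_q+bc$$
and its norm $|\cdot|$.

**Teacher.** An *encoder* maps $x$ to $v_0(x)\in[0,1]^{m_0}$. A *head* of depth $D\ge1$ has arbitrary widths $m_1,\dots,m_{D-1}$, and $m_D=1$. Unit $p$ of layer $k$ has parameters $\theta_{k,p}=(W_{k,p\,\cdot},b_{k,p})$ and computes
$$u_{k,p}=\langle\theta_{k,p},\tilde v_{k-1}\rangle,\qquad v_{k,p}=\sigma(u_{k,p})\quad(k<D),\qquad f=u_{D,1}.$$
This is the mean-field scaling (Nguyen and Pham, 2023). The norm $\|\theta\|_\infty$ is the largest absolute value of a weight or bias.

**Activation.** We assume that $\sigma:\mathbb R\to(0,1)$ extends to a bounded holomorphic function on a strip around $\mathbb R$, that $0<\sigma'\le C\sigma$ on $\mathbb R$, and that
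$$u^4\sigma'(u)\to a\in(0,\infty)\qquad(u\to+\infty).$$
An example is $\frac12+\frac1\pi\big(\arctan u+\frac u{1+u^2}\big)$. So is any mixture that gives positive weight to this function and the rest to the logistic sigmoid. The logistic sigmoid itself and ReLU are not covered.

**Training.** The backpropagated signals are
$$\beta_{D,1}=1,\qquad B_{k,q}=\operatorname{avg}_p\beta_{k+1,p}W_{k+1,pq},\qquad \beta_{k,q}=\sigma'(u_{k,q})B_{k,q}.$$
Fix any relative learning rates $\rho_1,\dots,\rho_D>0$, for instance all equal to 1. A step of SGD on the logistic loss updates all layers of the head by
$$\theta\leftarrow\theta+\eta Y_z(\theta),\qquad Y_z=r_zV_x,\qquad r_z=\frac{y}{1+e^{yf(x)}},\qquad (V_x)_{k,p}=\rho_k\beta_{k,p}(x)\tilde v_{k-1}(x).\tag{1}$$

The encoder may change in any way that does not look at future examples. It is *$\kappa$-slow* if every step satisfies
$$\mathbb E_x\operatorname{avg}_q|v^{\rm new}_{0,q}(x)-v^{\rm old}_{0,q}(x)|\le\kappa.$$

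An ordinary first layer is slow in high dimension. Let $x$ be uniform on $\{\pm1\}^n$, and let $\sigma_0:\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz, such as a clipped ReLU. Consider
$$v_{0,q}=\sigma_0(w_q\cdot x+b_q),\qquad (w_q,b_q)\leftarrow(w_q,b_q)+\tfrac\eta n\,r_zB_{0,q}\,\sigma_0'(w_q\cdot x+b_q)\,(x,1).\tag{2}$$
The factor $1/n$ makes the pre-activation on the current example move by $O(\eta)$, as in the other layers. On a fresh input $x'$ we have $\mathbb E|x\cdot x'+1|\le\sqrt{n+1}$. Hence this encoder is $O(\eta/\sqrt n)$-slow while the head is bounded, whatever its own weights are.

### 2.1. Distillation strategies

A checkpoint with logit $f$ supervises the student through $\chi(f(x))$, where $\chi$ is one of two maps. For logits, $\chi(f)=f$. At temperature $\tau>0$, $\chi(f)=\tanh(f/2\tau)$, which is the mean of a label sampled with $\Pr[\hat y=1\mid x]=1/(1+e^{-f(x)/\tau})$. *One-shot distillation* uses the final checkpoint only. *2-shot distillation* also uses one intermediate checkpoint.

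**Definition 2.1.** A function $\varphi$ with $\mathbb E\varphi^2\le1$ is *$(R,\varepsilon)$-readable* if some head on the current encoder has output $P$ with $|\mathbb E[\varphi P]|\ge\varepsilon$. This head, the *probe*, may have any widths, depth at most $D$, and parameters in $[-R,R]$.

When $\|\theta\|_\infty\le R$, the probes include all linear probes with coefficients in $[-R,R]$ on the encoder or on any hidden layer of the teacher's own head.

## 3. One Intermediate Checkpoint Accelerates Training

We begin with the consequence for juntas. These include sparse parities and decision trees with binary labels whose nodes test parities.

**Theorem 3.1.** *Fix $d\ge1$, $R\ge1$, $D$, $\rho$, $\sigma$, $\tau>0$ and $\delta\in(0,1)$. There are $N,K,C,\eta_0$ such that the following holds for $\eta\le\eta_0$ and $n\ge C\eta^{-4N}$.*

*Let $x$ be uniform on $\{\pm1\}^n$, and let $y=h(x)$ depend on exactly $d$ coordinates. Train a teacher of any widths by (1) and (2). Suppose that at step $t$ it has $\|\theta\|_\infty\le R$ and population loss at most $2^{-d}$. Save one checkpoint, chosen uniformly from steps $t,\dots,t+K-1$. Give the student:*

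1. *$C\eta^{-2N}\log n$ examples with labels sampled from this checkpoint;*
2. *$C\log(1/\eta)$ examples from a final teacher whose labels are wrong with probability at most $2^{-d-2}$.*

*With probability at least $1-\delta$, the student outputs a ReLU network of width $2^d$ that equals $h$. For fixed $\eta$, it uses only $O(n)$ statistical queries of constant tolerance.*

The student thresholds the correlations $\mathbb E[\hat yx_j]$ and then fits the surviving coordinates. Up to a constant factor, these correlations are the gradient of the distillation loss for a linear student at zero. An accurate final teacher offers no such signal, by the standard argument of Blum et al. (1994).

**Proposition 3.2.** *Let $h$ be the parity of a uniformly random set of $d$ coordinates. Suppose the final teacher's sampled labels are wrong with probability at most $\nu/4$. A one-shot student that uses statistical queries of tolerance $\nu$, and reaches error at most $1/4$ with probability $1/2$, needs at least $\nu^2\big(\binom nd/8-1\big)$ queries.*

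So at the same constant tolerance, one checkpoint reduces $\Omega(n^d)$ queries to $O(n)$. In our setting the number of checkpoints need not grow with the complexity of the junta, although the constants do.

## 4. Mechanistic Understanding: SGD Writes Hidden Features into the Output

### 4.1. The feature curriculum

Let $f_t$ denote the teacher at step $t$. Probabilities below are conditional on the history up to that step.

**Theorem 4.1 (Main theorem).** *Fix $D,\rho,\sigma,\chi,R$ and $\varepsilon>0$. There is an integer $N$ such that for every $\delta\in(0,1)$ there are $K,c,\eta_0>0$ with the following property.*

*Take any data distribution, any widths, and any $\eta\le\eta_0$. Suppose that at step $t$ the head has $\|\theta\|_\infty\le R$ and $\varphi$ is $(R,\varepsilon)$-readable. Suppose also that the encoder is $c\eta^{2N}$-slow during the next $K$ steps. Then, for $s$ uniform in $\{0,\dots,K-1\}$,*
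$$\Pr\Big[\ \big|\mathbb E_x[\chi(f_{t+s}(x))\,\varphi(x)]\big|\ge c\eta^N\ \Big]\ge1-\delta .$$

The teacher may have duplicated units, zero weights, exact symmetries or a singular tangent kernel. How it reached step $t$ is irrelevant, so the theorem applies afresh at every step where its hypotheses hold.

**Corollary 4.2.** *With the same $N$ and adjusted $K,c,\eta_0$, the following holds for any orthonormal family of functions. With probability at least $1-\delta$, the bound of Theorem 4.1 holds simultaneously for all $(R,\varepsilon)$-readable members of the family.*

For the family $\{x_j\}$ on the hypercube, this is the monomial curriculum of the source paper. The guarantee starts when a feature becomes readable. It weakens as the head grows and the teacher becomes confident, which is consistent with the transience seen in experiments.

### 4.2. What the theorem depends on

Let $y$ be the parity on a set $S$ with $|S|=d\ge2$. Freeze an encoder whose $2^d$ units are the indicators of the patterns of $x_S$. Every $x_j$ with $j\in S$ is then readable. Each of the following changes destroys the curriculum.

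**Full-batch training.** Take $D=1$ and $\theta=0$. By symmetry, every iterate of population gradient descent is a multiple of $y$. No checkpoint ever correlates with any $x_j$.

**A ReLU head.** Take $D=3$ with one unit per layer, and set $u_1=1-2y$, $u_2=1-v_1$ and $f=2v_2-1$. The first unit is off when $y=1$, and the second is off when $y=-1$. So the first layer receives no gradient. This persists for $\Omega(1/\eta)$ steps, during which every checkpoint is a function of $y$.

**Temperature zero.** Take $D=1$ and $f=y$. Then $\operatorname{sign}f=y$ for $\Omega(1/\eta)$ steps.

### 4.3. Theoretical justification

Freeze the encoder and let $g(\theta)=\mathbb E[\varphi\,\chi(f_\theta)]$. The proof in Appendix B has three steps.

1. *Steering.* We construct a reweighting of the inputs whose gradient flow makes all upper weights positive. The upper layers then saturate and act as a positive linear map that is nearly the same for every input. They can no longer cancel anything, and the gradient of $g$ becomes large.
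2. *Returning to the start.* SGD is not assumed to follow this flow. However, the flow is analytic uniformly in the width. So its endpoint certifies that a derivative of $g$ of bounded order, along per-example gradients, is large at the starting point.
3. *Anti-concentration.* Such derivatives are approximated by finite differences between alternative runs of SGD. A Littlewood–Offord argument then shows that $g$ is rarely small.

**Remark 4.3.** The constants come from compactness and may be very poor. The theorem gives a lower bound that is always present under its hypotheses. Other mechanisms may contribute to the larger correlations seen in practice.

## 5. Conclusion

For smooth teachers with bounded heads and slow encoders, the implicit curriculum is a property of online SGD on every binary classification task. Hidden features that a probe can read appear in the outputs of most checkpoints, and one checkpoint suffices for juntas. Explicit constants, activations with exponential tails, multiclass outputs and rapidly moving encoders remain open.

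## A. Additional background

**Fact A.1 (Kleitman, 1970).** Suppose $M$ vectors in a Hilbert space have norm at least $a$. Then at most $\binom M{\lfloor M/2\rfloor}$ of their $2^M$ subset sums lie in any open ball of radius $a/2$. A uniformly random subset sum therefore lies there with probability at most $M^{-1/2}$.

**Fact A.2 (Decoupling).** Suppose an event of probability $p$ depends on independent variables $A_1,\dots,A_N$. Take independent copies $A'_1,\dots,A'_j$ of the first $j$. With probability at least $p^{2^j}$, the event holds for all $2^j$ ways of choosing between $A_i$ and $A_i'$. This follows from $j$ applications of Cauchy–Schwarz.

**Analytic estimates.** Fix $M$. For complex parameters with $\|\operatorname{Re}\theta\|_\infty<M$ and $\|\operatorname{Im}\theta\|_\infty$ small, induction over layers shows that all pre-activations have small imaginary part. The required smallness does not depend on the widths, because every sum over units is an average.

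On this domain $f_\theta(x)$, $\chi(f_\theta(x))$, $V_x$, $r_z$ and $1/r_z$ are holomorphic and uniformly bounded in sup norm.

We let vector fields act on functions as directional derivatives. Let $\Psi$ be bounded and holomorphic on a sup-norm ball in this domain. Cauchy's estimates along complex lines show that, on a smaller ball, $Y_z\Psi$ and $V_x\Psi$ are bounded and
$$\Psi(\theta+\eta Y_z(\theta))=\Psi(\theta)+\eta\,(Y_z\Psi)(\theta)+O(\eta^2).\tag{3}$$
All constants are independent of the widths. These estimates can be iterated any fixed number of times.

## B. Formalization of Sections 3 and 4

**Notations.** An *instance* consists of widths, a data distribution, a frozen encoder, an $(R,\varepsilon)$-readable $\varphi$, and a starting point with $\|\theta_0\|_\infty\le R$. All constants $c,C$ and all $o(1)$ terms are uniform over instances, units and inputs. We write $\operatorname{osc}$ for oscillation over $x$, and $\Sigma=\mathbb E[\tilde v_0\otimes\tilde v_0]$. Note that $1\le\langle\tilde v_k(x),\tilde v_k(x')\rangle\le2$.

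For a function $\psi$ of the input, let $X^\psi=\mathbb E[\psi(x)V_x]$. Define
$$g(\theta)=\mathbb E[\varphi\chi(f_\theta)],\qquad \nabla_{k,p}g=\mathbb E[\varphi\chi'(f)\beta_{k,p}\tilde v_{k-1}],\qquad \Gamma=\sum_k\rho_k\operatorname{avg}_p|\nabla_{k,p}g|^2.$$
By the chain rule,
$$(X^\psi g)(\theta)=\Gamma(\theta)\qquad\text{when }\psi=\varphi\,\chi'(f_\theta).\tag{4}$$

For bounded $\psi$, the flow $\dot\theta=X^\psi(\theta)$ exists for all time and satisfies $\|\theta(t)\|_\infty\le C(t)$. Indeed, activations are bounded, so the speed of each layer is bounded in terms of the layers above it.

### B.1. Lower bound for one-shot distillation

*Proof of Proposition 3.2.* Write a query bounded by 1 as $q_0(x)+yq_1(x)$. For support $S$, its true value is within $\nu/2$ of $\mathbb Eq_0+\hat q_1(S)$. So $\mathbb Eq_0$ is a valid answer unless $|\hat q_1(S)|>\nu/2$. By Parseval, this happens for at most $4/\nu^2$ supports.

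Fix the student's randomness and answer $Q$ queries in this way. The resulting hypothesis has error at most $1/4$ on at most four parities. The success probability is therefore at most $(4Q/\nu^2+4)/\binom nd$. ∎

### B.2. Steering the teacher

**Proposition B.1.** *There are $T,C,c>0$ such that every instance has a function $\psi$ with $|\psi|\le C$ for which the flow of $X^\psi$ from $\theta_0$ satisfies $\Gamma(\theta(T))\ge c$.*

We first choose the reweighting. For a function $\mu$ of the input with values in $[1,2]$, put
$$w_\mu=\mathbb E[\mu\tilde v_0],\qquad \xi_\mu(x)=\langle w_\mu,\tilde v_0(x)\rangle\in[1,4].$$

**Lemma B.2.** *There is $\varepsilon_1>0$ such that every instance has a $\mu$ with $|\mathbb E[\varphi\,\xi_\mu^{-3}]|\ge\varepsilon_1$.*

*Proof.* Otherwise there is a sequence of instances along which $\sup_\mu|\mathbb E[\varphi\xi_\mu^{-3}]|\to0$. Call a sequence of functions $F$, one for each instance, *null* if $\mathbb E[\varphi F]\to0$. Null sequences form a vector space. A sequence that can be approximated arbitrarily well in $L^2$ by null sequences, uniformly over the instances, is null.

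Let $\xi=\xi_{3/2}\in[3/2,3]$. For a uniformly bounded sequence of functions $\zeta$, put $\ell_\zeta=\langle\mathbb E[\zeta\tilde v_0],\tilde v_0\rangle$. For small real $t$ we have $\xi+t\ell_\zeta=\xi_{3/2+t\zeta}$, so $(\xi+t\ell_\zeta)^{-3}$ is null. The functions $t\mapsto\mathbb E[\varphi(\xi+t\ell_\zeta)^{-3}]$ are holomorphic and uniformly bounded on a fixed disc. By Vitali's theorem their Taylor coefficients tend to zero. Hence $\ell_\zeta^{\,j}\xi^{-3-j}$ is null for every $j\ge0$.

Next let $\ell=\langle w,\tilde v_0\rangle$ with $|w|$ uniformly bounded. For fixed $\alpha>0$, take $\zeta=\langle(\Sigma+\alpha)^{-1}w,\tilde v_0\rangle$, which is uniformly bounded. Then $\ell_\zeta=\langle\Sigma(\Sigma+\alpha)^{-1}w,\tilde v_0\rangle$, so
$$|\ell_\zeta|\le\sqrt2|w|,\qquad \mathbb E(\ell-\ell_\zeta)^2\le\alpha|w|^2/4.$$
Since $\alpha$ is arbitrary, $\ell^j\xi^{-3-j}$ is null. By polarization, so is $\ell_1\cdots\ell_j\,\xi^{-3-j}$ for any such functions $\ell_1,\dots,\ell_j$.

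The constant 1 is one of these functions. Inserting it as extra factors shows that $\ell_1\cdots\ell_j\,\xi^{-3-j}Q(1/\xi)$ is null for every polynomial $Q$. By Weierstrass approximation on $[1/3,2/3]$, the product $\ell_1\cdots\ell_j$ is null. This holds for every bounded choice of the $\ell_i$. So for each $j$, $\mathbb E[\varphi\ell_1\cdots\ell_j]\to0$ uniformly over $\ell_i=\langle w_i,\tilde v_0\rangle$ with $|w_i|\le\sqrt2R$.

Finally, replace $\sigma$ in the probe by a polynomial that is sufficiently close to it on $[-2R-1,2R+1]$. This changes the probe's output by at most $\varepsilon/2$, whatever its widths. The new output is a linear combination of products of first-layer pre-activations. Its degree and the sum of its absolute coefficients are bounded independently of the widths, so it is null. This contradicts readability. ∎

Now assume $D\ge2$. Fix $\mu$ from Lemma B.2, and write $w=w_\mu$ and $\xi=\xi_\mu$. We follow the flow of $X^\psi$ with
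$$\psi=\mu\,\xi^4/5\in[1/5,103].$$

**Lemma B.3 (The weights become positive).** *After a bounded time, all weights in layers $2,\dots,D$ are at least 1. For every $k,p$ we have $b_{k,p}(t)\to\infty$. For large $t$,*
$$-C\le W_{k,pq}\le b_{k,p}+C,\qquad b_{k,p}-C\le u_{k,p}(x)\le2b_{k,p}+C.\tag{5}$$
*Also $ct\le W_{D,1q}\le Ct$ for large $t$.*

*Proof.* We prove the following by downward induction on $k$: after a bounded time $T_k$, all weights in layers above $k$ are at least 1, and $b_{k,p}\to\infty$ uniformly.

Given the first assertion, $\beta_{k,p}>0$ after $T_k$. Therefore $0\le\dot W_{k,pq}\le\dot b_{k,p}$ from then on, which gives (5).

For $k=D$, the claim follows from $\dot b_{D,1}=\rho_D\mathbb E\psi$. Assume it for $k+1$, and consider $t\ge T_{k+1}$. Then
$$\dot W_{k+1,pq}=\rho_{k+1}\mathbb E[\psi\beta_{k+1,p}v_{k,q}]\ge0.$$
Write $(\cdot)_-$ for the negative part. Using $\sigma'\le C\sigma$, we obtain
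$$\mathbb E[\psi(\beta_{k,q})_-]\le C\operatorname{avg}_p\dot W_{k+1,pq}\,(W_{k+1,pq})_-=-\frac C2\frac d{dt}\operatorname{avg}_p(W_{k+1,pq})_-^2 .$$
So the integral of the left side over $[T_{k+1},\infty)$ is bounded.

The entries of $\tilde v_{k-1}$ lie in $[0,1]$. Hence each entry of $\theta_{k,q}$ has derivative at least $-\rho_k\mathbb E[\psi(\beta_{k,q})_-]$, and stays above $-C$ forever. It follows that $v_{k,q}\ge c$, and therefore
$$\dot W_{k+1,pq}\ge c\,\dot b_{k+1,p}.$$
All weights of layer $k+1$ thus tend to infinity uniformly, which provides $T_k$. The case $k+1=D$ also gives the linear growth of $W_D$.

After $T_k$, we have $B_{k,q}\ge\operatorname{avg}_p\beta_{k+1,p}$, and (5) holds for layer $k$. As long as $b_{k,q}\le M$, we have $\sigma'(u_{k,q})\ge c(M)$, and so
$$\dot b_{k,q}\ge c(M)\operatorname{avg}_p\dot b_{k+1,p}.$$
Thus the increasing function $b_{k,q}$ exceeds $M$ by a time that depends only on $M$. ∎

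**Lemma B.4 (The upper layers stop depending on the input).** *As $t\to\infty$, each of $B_{1,q}(x)$ and $\chi'(f(x))$ equals its mean over $x$ times $1+o(1)$.*

*Proof.* By (5) and the tail assumption, for $1\le k<D$ we have
$$\sigma'(u_{k,q})=(a+o(1))\,u_{k,q}^{-4},\qquad \operatorname{osc}v_{k,q}\le Cb_{k,q}^{-3}=o(1).$$
For $2\le k<D$, (5) then gives
$$\operatorname{osc}u_{k,p}\le(b_{k,p}+C)\max_q\operatorname{osc}v_{k-1,q}=o(b_{k,p}).$$
So $\sigma'(u_{k,p}(x))$ is constant in $x$ up to a factor $1+o(1)$. The signal $B_{1,q}$ is an average of products of these derivatives with positive weights. This proves the first claim.

For large $t$ we have $B_{D-1,q}=W_{D,1q}\ge ct$. Hence $\dot b_{D-1,q}\ge ct\,b_{D-1,q}^{-4}$, which gives $b_{D-1,q}\ge ct^{2/5}$. Therefore
$$\operatorname{osc}f\le Ct\cdot t^{-6/5}=o(1).$$
Since $\log\chi'$ is Lipschitz, the second claim follows. ∎

**Lemma B.5 (The first layer takes the prescribed shape).** *There are numbers $\lambda_q(t)\to\infty$ with $u_{1,q}(x)=\lambda_q^{1/5}\xi(x)(1+o(1))$.*

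*Proof.* Fix $q$, and write $\vartheta=\theta_{1,q}$, $b=b_{1,q}$ and $u=u_{1,q}$. Choose a bounded time after which Lemma B.3 applies and $u\ge1$. At that time start a new clock with $\lambda=1$ and $d\lambda=a\rho_1\mathbb E[B_{1,q}]\,dt$. By Lemma B.4,
$$\frac{d\vartheta}{d\lambda}=\mathbb E[\psi u^{-4}\tilde v_0]+e,\qquad |e|\le o(1)\frac{db}{d\lambda},$$
where $o(1)$ refers to $t\to\infty$.

Let $\vartheta^*=\lambda^{1/5}w$, whose pre-activation is $u^*=\lambda^{1/5}\xi$. By the choice of $\psi$, it solves the same equation with $e=0$:
$$\mathbb E[\psi(u^*)^{-4}\tilde v_0]=\tfrac15\lambda^{-4/5}\,\mathbb E[\mu\tilde v_0]=\frac{d\vartheta^*}{d\lambda}.$$
Moreover,
$$\big\langle\vartheta-\vartheta^*,\ \mathbb E[\psi(u^{-4}-(u^*)^{-4})\tilde v_0]\big\rangle=\mathbb E[\psi(u-u^*)(u^{-4}-(u^*)^{-4})]\le0 .$$
Hence $|\vartheta-\vartheta^*|$ grows at rate at most $|e|$.

Given $\alpha>0$, integrate from a bounded time after which $|e|\le\alpha\,db/d\lambda$. This gives $|\vartheta-\vartheta^*|\le C(\alpha)+\alpha b$. Since $b\to\infty$ uniformly, $|\vartheta-\vartheta^*|=o(b)$.

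Comparing last coordinates gives $b=(1+o(1))\lambda^{1/5}\mathbb E\mu$. So $\lambda\to\infty$ and $|u-u^*|=o(\lambda^{1/5})$. As $\xi\ge1$, the lemma follows. ∎

*Proof of Proposition B.1.* First let $D\ge2$. By Lemmas B.4 and B.5, there are numbers $A_q(t)>0$, independent of $x$, such that
$$\chi'(f(x))\beta_{1,q}(x)=A_q\,\xi(x)^{-4}(1+o(1)).$$
Consequently
$$\nabla_{1,q}g=A_q\big(\mathbb E[\varphi\xi^{-4}\tilde v_0]+o(1)\big).$$
The inner product of $\mathbb E[\varphi\xi^{-4}\tilde v_0]$ with $w$ is $\mathbb E[\varphi\xi^{-3}]$, and $|w|<3$. So this vector has norm at least $\varepsilon_1/3$.

Fix $T$ so large that both error terms are at most $\min(\varepsilon_1/6,1/2)$. At time $T$ the parameters are bounded and the upper weights are at least 1. Hence $\chi'(f)\beta_{1,q}\ge c$, and so $A_q\ge c$. This gives $\Gamma(\theta(T))\ge c$.

Now let $D=1$. Probes are then affine, so $|\mathbb E[\varphi\tilde v_0]|\ge\varepsilon/(\sqrt2R)$. Take
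$$\psi=-\rho_1^{-1}\langle(\Sigma+\alpha)^{-1}\theta_0,\tilde v_0\rangle.$$
The field $X^\psi$ is constant, and $\theta(1)=\alpha(\Sigma+\alpha)^{-1}\theta_0$. At this point $\mathbb Ef^2\le\alpha R^2/2$. Therefore
$$\nabla_{1,1}g=\chi'(0)\,\mathbb E[\varphi\tilde v_0]+O(\sqrt\alpha).$$
A small constant $\alpha$ finishes the proof. ∎

### B.3. From steering to SGD

**Lemma B.6.** *There are $N$ and $c_0>0$ such that every instance has some $1\le j\le N$ with*
$$\mathbb E\big[(Y_{z_1}\cdots Y_{z_j}g)(\theta_0)^2\big]\ge c_0^2,$$
*where $z_1,\dots,z_j$ are independent examples.*

*Proof.* Take $\psi$, $T$ and $\theta(t)$ from Proposition B.1. Define the fixed function $\varphi^*=\varphi\chi'(f_{\theta(T)})$, and let
$$H(t)=(X^{\varphi^*}g)(\theta(t)).$$
By (4), $H(T)\ge c$.

The analytic estimates and Picard iteration extend $\theta(t)$ holomorphically to a fixed complex neighborhood of $[0,T]$. On this neighborhood $H$ is uniformly bounded.

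We claim there are $N$ and $c'>0$ such that every instance has $|H^{(i)}(0)|\ge c'$ for some $i<N$. If not, Montel's theorem gives a limit of such functions whose derivatives at 0 all vanish. That limit is identically zero, which contradicts $H(T)\ge c$.

Differentiating along the flow gives
$$H^{(i)}(0)=\mathbb E\big[\psi(x_1)\cdots\psi(x_i)\,\varphi^*(x_{i+1})\,(V_{x_1}\cdots V_{x_{i+1}}g)(\theta_0)\big].$$
By Cauchy–Schwarz, $(V_{x_1}\cdots V_{x_{i+1}}g)(\theta_0)$ has $L^2$ norm bounded below.

Substitute $V_x=r_z^{-1}Y_z$ and apply the Leibniz rule. This writes the expression as a sum, over nonempty subsequences of $z_1,\dots,z_{i+1}$, of the corresponding products of the $Y$'s applied to $g$. The coefficients are uniformly bounded. One of these products must have $L^2$ norm bounded below. ∎

**Lemma B.7.** *For every $\delta\in(0,1)$ there are $K',c,\eta_0$ with the following property. Let $\theta_s$ be the SGD iterates from $\theta_0$ in any instance, with $\eta\le\eta_0$. For an independent $s\sim\operatorname{Binomial}(K',1/2)$,*
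$$\Pr[\,|g(\theta_s)|<c\eta^N\,]\le\delta.$$

*Proof.* Take $N$ independent blocks of slots. Their sizes $K_1,\dots,K_N$ are chosen below, and $K'=\sum_iK_i$. Each slot holds a fresh example $z$ and a fair bit $\omega\in\{0,1\}$. Run SGD through the slots in order, skipping those with $\omega=0$. The final iterate has the law of $\theta_s$.

Let $S_i$ be the operator that composes a function with the update map of block $i$. The final value of $g$ is then $(S_1\cdots S_Ng)(\theta_0)$. By (3),
$$S_i=I+\eta Z_i+O(\eta^2),\qquad Z_i=\sum_{\text{slots in block }i}\omega Y_z .$$

Take $j$ from Lemma B.6, and mark independent copies of the first $j$ blocks with primes. For $0\le i\le j$, define
$$F_i(z_{i+1},\dots,z_j)=\big((Z_1-Z_1')\cdots(Z_i-Z_i')\,Y_{z_{i+1}}\cdots Y_{z_j}g\big)(\theta_0).$$
In particular, $F_j$ is a number. The expansion of $S_i$ gives
$$\big((S_1-S_1')\cdots(S_j-S_j')\,S_{j+1}\cdots S_Ng\big)(\theta_0)=\eta^j\big(F_j+O(\eta)\big).\tag{6}$$

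We now show that $F_j$ is rarely small. We have $\|F_0\|_{L^2}\ge c_0$ and $|F_0|\le C_0$, with constants valid for all $j\le N$. By linearity, $F_i$ is the sum of $\omega F_{i-1}(z,\cdot)$ over block $i$, minus the same sum over its copy. So $|F_i|\le C_i:=2K_iC_{i-1}$. Put $c_i=c_{i-1}/4$.

Condition on the earlier blocks and their copies, and suppose $\|F_{i-1}\|_{L^2}\ge c_{i-1}$. A fresh example $z$ then satisfies $\|F_{i-1}(z,\cdot)\|_{L^2}\ge c_{i-1}/2$ with probability at least $3c_{i-1}^2/(4C_{i-1}^2)$. This bound does not involve $K_i$. For large $K_i$, the number of such slots in block $i$ is therefore large with high probability.

Condition on everything except the bits of those slots, and apply Fact A.1. It shows that we can choose $K_i$, depending only on $c_{i-1},C_{i-1},\delta,N$, so that $\|F_i\|_{L^2}<c_i$ has conditional probability at most $\delta^{2^N}/N$. Choosing the block sizes in order gives
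$$\Pr[\,|F_j|<c_N\,]\le\delta^{2^N}.$$

Let $c=2^{-N-1}c_N$. Choose $\eta_0\le1$ so that the error $O(\eta)$ in (6) is at most $c_N/2$. The left side of (6) is a signed sum of $2^j$ final values of $g$. When $|F_j|\ge c_N$, at least one of them has absolute value at least $c\eta^N$.

Let $p=\Pr[|g(\theta_s)|<c\eta^N]$. By Fact A.2, all $2^j$ values are below $c\eta^N$ in absolute value with probability at least $p^{2^j}\ge p^{2^N}$. Hence $p^{2^N}\le\delta^{2^N}$. ∎

*Proof of Theorem 4.1.* Use the preceding lemmas with $R+1$ in place of $R$. The resulting $N$ does not depend on $\delta$. Take $K',c_1$ from Lemma B.7 with failure probability $\delta/3$, and let $K=\lceil3K'/\delta\rceil$. Each step moves each parameter by $O(\eta)$. So for small $\eta_0$, the head stays within $\|\theta\|_\infty\le R+1$ for $K+K'$ steps.

First consider a run $\hat\theta_s$ that starts from the head at step $t$, with the encoder frozen there. Lemma B.7 applies from each of its first $K$ iterates. A uniform element of $\{0,\dots,K-1\}$ plus an independent $\operatorname{Binomial}(K',1/2)$ is within total variation distance $K'/K\le\delta/3$ of uniform. Hence, for uniform $s$,
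$$\Pr[\,|g(\hat\theta_s)|<c_1\eta^N\,]\le2\delta/3 .$$

Now couple the true run to the frozen run by using the same examples. Measure differences of parameters and of encoder outputs by their average absolute entry in each layer. On the bounded parameter set, induction over layers shows that $f(x)$ and $Y_z$ are Lipschitz in $(\theta,v_0(x))$ for these norms, uniformly in the widths.

Suppose the encoder is $\kappa$-slow. Each new example is independent of the current encoder, so the two encoders differ on it by at most $K\kappa$ in expectation. Induction over the $K$ steps gives
$$\mathbb E\,\mathbb E_x|f_{t+s}(x)-f_{\hat\theta_s}(x)|\le C_K\kappa.$$
Both logits are bounded, $\chi$ is Lipschitz, and $\mathbb E\varphi^2\le1$. So the two correlations with $\varphi$ differ by at most $C_K\sqrt\kappa$ in expectation.

Take $\kappa=c\eta^{2N}$ with $c\le c_1/2$ sufficiently small. By Markov's inequality, the difference exceeds $c_1\eta^N/2$ with probability at most $\delta/3$. ∎

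*Proof of Corollary 4.2.* Apply Theorem 4.1 to an auxiliary run with frozen encoder, $\delta=1/2$ and $\eta=\eta_0$. For $M$ readable members of the family, Bessel's inequality gives
$$\tfrac12Mc^2\eta_0^{2N}\le\mathbb E\,\mathbb E_x\,\chi(f_{t+s}(x))^2\le C.$$
So the number of readable members is at most a constant $M_0$ that depends only on the fixed parameters. Apply the theorem to the actual run with failure probability $\delta/M_0$, and take a union bound. ∎

### B.4. Sample complexity of the student

*Proof of Theorem 3.1.* Let $S$ be the set of relevant coordinates.

**Every relevant coordinate is readable.** Fix $j\in S$, and let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped. Some pattern of $x_S$ has label $+1$ and changes its label under this flip. On inputs with this pattern, put $\Delta=f_t(x)-f_t(x^{\oplus j})$.

Since $\log(1+e^{-u})\ge\log2-u/2$, this pattern and its flip contribute at least $2^{-d}(2\log2-\mathbb E|\Delta|/2)$ to the loss. The loss is at most $2^{-d}$, so $\mathbb E|\Delta|\ge4\log2-2>1/2$. Therefore
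$$\mathbb E_x|f_t(x)-f_t(x^{\oplus j})|\ge2^{-d}.$$

The head is $L$-Lipschitz in the average absolute change of $v_0$, where $L$ depends only on $D,R,\sigma$. Each encoder unit is monotone in $x_j$, so
$$\mathbb E|v_{0,q}(x)-v_{0,q}(x^{\oplus j})|=2\,|\mathbb E[x_jv_{0,q}]|.$$
Hence $\operatorname{avg}_q|\mathbb E[x_jv_{0,q}]|\ge\varepsilon:=2^{-d}/(2L)$. The linear probe with weights $\operatorname{sign}\mathbb E[x_jv_{0,q}]$ shows that $x_j$ is $(R,\varepsilon)$-readable.

**Finding the support.** For $n\ge C\eta^{-4N}$, the encoder (2) is $c\eta^{2N}$-slow during the window. Put $\gamma=c\eta^N$. By Corollary 4.2, with probability at least $1-\delta/3$ the saved checkpoint has $|\mathbb E[\hat yx_j]|\ge\gamma$ for all $j\in S$.

By Hoeffding's inequality, $O(\gamma^{-2}\log(n/\delta))$ labels estimate all $n$ correlations within $\gamma/4$, except with probability $\delta/3$. Let $J$ contain the coordinates whose estimates have absolute value at least $\gamma/2$. Then $S\subseteq J$, and Parseval's identity gives $|J|\le16/\gamma^2$.

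**Fitting the junta.** Use the final teacher to estimate the Fourier coefficients of $h$ on all subsets of $J$ of size at most $d$. Its errors bias each estimate by at most $2^{-d-1}$. With
$$O\big(4^d(d\log(|J|+1)+\log(1/\delta))\big)$$
labels, all sampling errors are below $2^{-d-1}$, except with probability $\delta/3$.

The coefficients of $h$ are integer multiples of $2^{1-d}$, so rounding recovers $h$ and $S$ exactly. The student outputs
$$\sum_{\pi\in\{\pm1\}^S}h(\pi)\operatorname{ReLU}(\pi\cdot x_S-d+1),$$
which equals $h$. For fixed $\eta$, the two stages make $n+O(1)$ statistical queries of constant tolerance. ∎
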